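# A Short Proof of Generic Identifiability of the DINA Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The DINA model is a basic latent variable model of cognitive diagnosis. Gu (2023) showed that it can stay generically identifiable when some attributes are measured by only two items, or when two attributes violate the distinctness condition, and described the exceptional parameter sets. We give a short, self-contained proof of these results. It consists of five applications of one elementary moment identity. Three of them reprove the strict identifiability theorem that the original argument cites. The other two turn a failure of identifiability into a linear relation among the rows of a table of latent proportions. The proof weakens one hypothesis, shrinks an exceptional set, and covers a case that the original argument misses. It also reveals that the theorem on distinctness is false for exactly three attributes. We give a counterexample in that case and prove the theorem in all others.

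**Keywords:** Cognitive diagnosis; DINA model; Generic identifiability; Latent dependence; Moment identity; $\mathbf Q$-matrix.

## 1 Introduction

The DINA model (Junker and Sijtsma, 2001) explains binary test responses by $K$ binary latent attributes. A known $\mathbf Q$-matrix (Tatsuoka, 1983) lists the attributes that each item requires. Whether the responses determine the model parameters depends on this matrix. Building on Xu and Zhang (2016), Gu and Xu (2019) proved that the parameters are determined everywhere exactly when $\mathbf Q$ meets three conditions: Completeness (C), Repeated measurement (R), and Distinctness (D).

Generic identifiability (Allman et al., 2009) tolerates an exceptional set of measure zero. Gu and Xu (2021) obtained special cases for attributes measured twice, and Gu (2022) treated models in which every item has a single latent parent. The main result of Gu (2023) is that both (R) and (D) can be relaxed for the DINA model. It is stated in Theorems 1–3 of that paper, and Theorems 4–6 describe the exceptional sets in terms of latent dependence. We follow the statements and numbering of the author's manuscript. Later work treats polytomous responses (Lin and Xu, 2023) and the recovery of $\mathbf Q$ without single-attribute items (Lin and Xu, 2026). We know of no other proof of Gu's theorems.

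The original proof applies the theorem of Gu and Xu (2019) to surrogate models and uses two further results of Xu and Zhang (2016). This leads to polynomial systems in two competing parameter sets. The competing proportions are then eliminated, and an induction handles several twice-measured attributes.

We use instead a product of shifted responses whose conditional mean is zero under the competing parameters. This product is orthogonal to every function of the remaining items, and we choose that function using the true parameters. The competing proportions never appear, so nothing has to be eliminated and no induction is needed. We cite no identifiability theorem. The whole proof is Lemma 1 and Sections S.1–S.3.

We recover Theorems 1–6 of Gu (2023) with one necessary correction. When $K=3$, her Theorem 3 and the measure-zero assertion of her Theorem 6 are false. For the designs in those theorems, we obtain a condition that is both necessary and sufficient.

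Section 2 sets up the model. Section 3 states the conditions for generic identifiability, and Section 4 describes the exceptional sets. Section 5 concludes, and the proofs follow in the Supplementary Material.

## 2 Model Setup and Strict Identifiability

### 2.1 The DINA Model

Write $[K]=\{1,\dots,K\}$, and let $\succeq$ denote the coordinatewise order. The attribute profile $\mathbf A\in\{0,1\}^K$ has proportions $p_\alpha=\mathbb P(\mathbf A=\alpha)$. The binary $J\times K$ matrix $\mathbf Q$ has rows $q_1,\dots,q_J$, and item $j$ *requires* attribute $k$ if $q_{j,k}=1$. Given $\mathbf A$, the responses $R_1,\dots,R_J\in\{0,1\}$ are independent, with

$$
\mathbb E[R_j\mid \mathbf A]=\begin{cases}c_j,&\mathbf A\succeq q_j,\\ g_j,&\text{otherwise.}\end{cases}
$$

Here $g_j$ is the guessing parameter and $s_j=1-c_j$ is the slipping parameter. The parameter space is

$$
\mathcal T=\Big\{(c,g,p):\ 0\le g_j<c_j\le1\text{ for all }j,\quad p_\alpha>0\text{ for all }\alpha,\quad \sum_\alpha p_\alpha=1\Big\}.
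$$

An item with $q_j=\mathbf 0$ has no guessing parameter, satisfies $c_j=\mathbb E R_j$, and is independent of everything else. As usual, we discard such items.

### 2.2 Identifiability and the C-R-D Conditions

**Definition 1.** A parameter is *identifiable at a point* of $\mathcal T$ if it has the same value at all points of $\mathcal T$ that give the same distribution of $\mathbf R=(R_1,\dots,R_J)$. The model is *strictly identifiable* if all parameters are identifiable at every point. It is *generically identifiable* if they are identifiable at Lebesgue-almost every point.

The C-R-D conditions are the following.

- **(C)** Each attribute has an item that requires that attribute alone. We fix one such item and call it the *anchor* of the attribute.
- **(R)** Every attribute is required by three or more items.
- **(D)** Deleting the anchor rows from $\mathbf Q$ leaves a matrix with distinct columns.

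Under (C), we label the items so that **item $k$ is the anchor of attribute $k$**, in whatever order the rows are displayed.

**Proposition 1** (Xu and Zhang, 2016; Gu and Xu, 2019)**.** *Under (C) and (R), all $c_j$ and the guessing parameters of all non-anchors are identifiable at every point. If (D) also holds, the model is strictly identifiable.*

This proposition carries a substantial part of the original argument, so we prove it in Section S.1.

## 3 Generic Identifiability: Necessary and Sufficient Conditions

We consider two designs, up to row and column permutations. In both, $\mathbf Q'$ satisfies the C-R-D conditions. The first design violates (R):

$$
\mathbf Q=\begin{pmatrix}\mathbf I_n&\mathbf 0\\ \mathbf I_n&\mathbf U\\ \mathbf 0&\mathbf Q'\end{pmatrix},\qquad 1\le n<K. \tag{1}
$$

Each attribute $k\le n$ is required by its anchor and by one other item, its *partner*. The rows of $\mathbf U$ are denoted by $u_1,\dots,u_n$.

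The second design satisfies (C) and (R) but violates (D):

$$
\mathbf Q=\begin{pmatrix}1&0&\mathbf 0\\0&1&\mathbf 0\\ \mathbf 0&\mathbf 0&\mathbf Q'\\ \mathbf 1&\mathbf 1&\mathbf Q''\end{pmatrix},\qquad K\ge3, \tag{2}
$$

where $\mathbf Q''$ has at least two rows. For this design, put

$$
\mathcal B=\{\beta\in\{0,1\}^{K-2}:\ \beta\succeq v\text{ for some row }v\text{ of }\mathbf Q''\}.
$$

### 3.1 A Necessary Condition

Theorem 3 of Gu (2023) asserts that design (2) is generically identifiable whenever $\mathbf Q''$ has a zero row. In that case $|\mathcal B|=2^{K-2}$, so the next result refutes the assertion for $K=3$.

**Proposition 2.** *If $|\mathcal B|\le2$ in design (2), then identifiability fails on a nonempty open subset of $\mathcal T$.*

The open set is obtained by perturbing the following example.

**Example 1.** Let $\mathbf Q$ have rows $100,\ 010,\ 001,\ 001,\ 001,\ 110,\ 110$. Take $c_1=c_2=0.9$, $g_1=0.3$, $g_2=0.1$, and

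$$
(p_{000},p_{100},p_{010},p_{110})=\tfrac1{20}(2,1,2,4),\qquad (p_{001},p_{101},p_{011},p_{111})=\tfrac1{20}(1,2,3,5).
$$

Items $3,\dots,7$ depend on $\mathbf A$ only through $Z=(A_1A_2,A_3)$. Given $Z$, the responses $R_1$ and $R_2$ have the same mean: $0.42$ at $Z=(0,0)$, $0.5$ at $Z=(0,1)$, and $0.9$ otherwise. Two binary variables with equal means are exchangeable, so the distribution of $\mathbf R$ is symmetric in $R_1$ and $R_2$. Exchanging $g_1$ with $g_2$, and $p_{10z}$ with $p_{01z}$, therefore gives different parameters with the same distribution.

### 3.2 Sufficient Conditions

**Theorem 1** (Attributes measured twice)**.** *Design (1) is generically identifiable if $n\ge2$, or if $n=1$ and $u_1\ne\mathbf 1$.*

**Remark 1.** The case $n=1$ is Theorem 1 of Gu (2023). In her Theorem 2, each of the first $m+1$ attributes is required by exactly two items, so a row permutation brings the matrix into form (1) with $n=m+1$. Theorem 1 thus contains both statements.

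**Theorem 2** (Two equal columns)**.** *Design (2) is generically identifiable if $|\mathcal B|\ge3$. In particular, it is generically identifiable if $K\ge4$ and $\mathbf Q''$ has a zero row.*

**Remark 2.** The second sentence is Theorem 3 of Gu (2023) in every case where that theorem is true. A zero row is more than is needed, since any row with two zeros suffices. By Proposition 2, the condition $|\mathcal B|\ge3$ cannot be weakened.

## 4 Exceptional Sets and the Blessing of Latent Dependence

Both exceptional sets are given by rank conditions. In design (1), fix $k\le n$ and let $\mathbf A_{-k}$ be the profile with $A_k$ removed. Write $p_{z\beta}=\mathbb P(A_k=z,\ \mathbf A_{-k}=\beta)$. Let $\mathcal B_k$ be the set of values $\beta$ of $\mathbf A_{-k}$ with $(\beta_{n+1},\dots,\beta_K)\succeq u_k$, and define

$$
\mathbf P_k=\begin{pmatrix}p_{0\beta}\\p_{1\beta}\end{pmatrix}_{\beta\in\mathcal B_k},\qquad \mathcal N_k=\{\operatorname{rank}\mathbf P_k<2\}\subseteq\mathcal T .
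$$

A probability table has rank one exactly when its two variables are independent. Thus $\mathcal N_k$ is the set where $A_k$ and $\mathbf A_{-k}$ are independent given $\mathbf A_{-k}\in\mathcal B_k$.

**Theorem 3.** *Consider design (1).*

*(a) The item parameters of the rows of $\mathbf Q'$ are identifiable at every point.*

*(b) The item parameters of anchor $k$ and its partner are identifiable outside $\mathcal N_k$. All parameters are identifiable outside $\mathcal N_R=\mathcal N_1\cup\dots\cup\mathcal N_n$.*

**Remark 3.** For $n=1$, this is the set in Theorem 4 of Gu (2023). The polynomial equations in her Theorem 5 say that $A_k$ and $\mathbf A_{(k+1):K}$ are independent given $\mathbf A_{(n+1):K}\succeq u_k\vee\dots\vee u_n$, where $\vee$ is the coordinatewise maximum. The corresponding table arises from $\mathbf P_k$ by deleting and merging columns. Her set therefore contains $\mathcal N_k$, and Theorem 3 gives identifiability outside her union of sets.

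If $n\ge2$ and $u_n=\mathbf 1$, her table for $k=n$ has one column, so her set is all of $\mathcal T$ rather than a null set. This case meets the hypotheses of her Theorem 2 but is missed by its proof. The set $\mathcal N_R$ still has measure zero.

Away from the boundary of the parameter space, $\mathcal N_R$ is exactly the non-identifiable set.

**Proposition 3.** *In design (1), identifiability fails at every point of $\mathcal N_R$ with $0<g_j<c_j<1$ for all $j$.*

For design (2), write $p_{ab\beta}=\mathbb P(A_1=a,\ A_2=b,\ \mathbf A_{3:K}=\beta)$, and define

$$
\mathbf P_D=\begin{pmatrix}p_{00\beta}\\p_{10\beta}\\p_{01\beta}\end{pmatrix}_{\beta\in\mathcal B},\qquad \mathcal N_D=\{\operatorname{rank}\mathbf P_D<3\}\subseteq\mathcal T .
$$

**Theorem 4.** *Consider design (2).*

*(a) All item parameters other than $g_1,g_2$, and all $p_{11\beta}$ with $\beta\in\mathcal B$, are identifiable at every point.*

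*(b) All parameters are identifiable outside $\mathcal N_D$.*

**Remark 4.** Theorem 6 of Gu (2023) concerns $\mathcal B=\{0,1\}^{K-2}$ and uses two sets $\mathcal N_{D,1}$ and $\mathcal N_{D,2}$, defined by equations of degree eight. Both equal $\mathcal N_D$, so Theorem 4 gives all the identifiability conclusions of that theorem.

To see this, plot the points $(p_{00\beta}/p_{10\beta},\ p_{01\beta}/p_{10\beta})$ in the plane. The ratio of minors $m_1/m_2$ in her notation is the slope between two of these points. The equations of $\mathcal N_{D,1}$ say that all finite slopes agree. A triangle has two non-vertical sides with different slopes, so the equations hold exactly when the points are collinear, that is, when $\operatorname{rank}\mathbf P_D<3$. Exchanging attributes 1 and 2 gives the same result for $\mathcal N_{D,2}$.

## 5 Discussion

The blessing of latent dependence has the same explanation in both designs. A second parameter set forces a linear relation among the rows of a table of true proportions. The table has two rows when (R) fails and three when (D) fails. Generic proportions admit no such relation once the table has at least as many columns as rows. For $K=3$, the table $\mathbf P_D$ has too few columns.

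Two questions remain outside this work: which individual points of $\mathcal N_D$ are non-identifiable, and which arbitrary complete $\mathbf Q$-matrices are generically identifiable.

## Supplementary Material

We begin with the one tool used in the identifiability proofs. Shifting responses by item parameters to cancel latent classes is the $T$-matrix technique of Liu et al. (2013), Xu and Zhang (2016) and Xu (2017). Gu (2023) uses products like $f_\beta$ below to recover $p_{11\beta}$, once the anchors involved have been identified. The simplification here comes from combining these products with identity (S.1), which applies whether or not the items in $f$ have been identified.

Through Section S.3, $\mathbf Q$ satisfies (C), and $(c,g,p)$ and $(\bar c,\bar g,\bar p)$ are points of $\mathcal T$ that give the same distribution of $\mathbf R$. A function of $\mathbf R$ has the same expectation under both. Statements involving $\mathbf A$ refer to the unbarred point unless we say otherwise.

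A set $I$ of items *covers* an item $j\notin I$ if every attribute required by $j$ is required by some item of $I$.

**Lemma 1.**

*(a) For every item $j$, we have $\bar g_j<c_j$ and $g_j<\bar c_j$.*

*(b) For $W\subseteq[K]$ and $\beta\in\{0,1\}^W$, the function*

$$
f_\beta=\prod_{l\in W:\ \beta_l=1}\frac{R_l-g_l}{c_l-g_l}\ \prod_{l\in W:\ \beta_l=0}\frac{c_l-R_l}{c_l-g_l}
$$

*satisfies $\mathbb E[f_\beta\mid\mathbf A]=\mathbb 1(\mathbf A_W=\beta)$. Consequently, $p=\bar p$ if the two points have the same anchor parameters.*

*(c) If $I$ covers $j$, then for every function $f$ of the responses outside $I\cup\{j\}$,*

$$
\mathbb E\Big[(R_j-\bar c_j)\prod_{i\in I}(R_i-\bar g_i)\cdot f\Big]=0. \tag{S.1}
$$

*Proof.* (a) The number $\mathbb E R_j$ lies in both open intervals $(g_j,c_j)$ and $(\bar g_j,\bar c_j)$.

(b) Given $\mathbf A$, the factors are independent, with means $A_l$ and $1-A_l$ respectively. If the anchor parameters agree, taking $W=[K]$ gives $p_\alpha=\mathbb E f_\alpha=\bar p_\alpha$.

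(c) Compute under the barred point. Given $\mathbf A$, the factors are independent. If $\mathbf A\not\succeq q_i$ for some $i\in I$, then $R_i-\bar g_i$ has conditional mean zero. Otherwise $\mathbf A\succeq q_j$, and $R_j-\bar c_j$ has conditional mean zero. ∎

Each of the five equations (S.2)–(S.6) below is (S.1) evaluated under the unbarred point.

### S.1 Proof of Proposition 1

Steps 1 and 2 follow the cancellation method of Xu and Zhang (2016). Step 3 replaces the ordering of columns in Gu and Xu (2019) by a minimal counterexample.

**Step 1: all $c_j$.** Fix an item $j$. If $j$ is a non-anchor, put $m=j$. If $j$ is an anchor, let $m$ be a non-anchor that requires attribute $j$. In both cases $I=([K]\cup\{m\})\setminus\{j\}$ covers $j$.

Let $H$ be the set of non-anchors other than $m$. By (R), every attribute is required by an item of $H$. Hence $f=\prod_{i\in H}(R_i-g_i)$ has conditional mean zero unless $\mathbf A=\mathbf 1$, and (S.1) reads

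$$
p_{\mathbf 1}\,(c_j-\bar c_j)\prod_{i\in I}(c_i-\bar g_i)\prod_{i\in H}(c_i-g_i)=0. \tag{S.2}
$$

By Lemma 1(a), $c_j=\bar c_j$.

**Step 2: $g_j$ for non-anchors.** Let the non-anchor $j$ require attribute $k$. Then $\{j\}$ covers anchor $k$, and $\bar c_k=c_k$, so

$$
0=\mathbb E[(R_k-c_k)(R_j-\bar g_j)]=\mathbb P(A_k=0)\,(g_k-c_k)(g_j-\bar g_j). \tag{S.3}
$$

Thus $g_j=\bar g_j$.

**Step 3: $g_k$ for anchors, assuming (D).** Suppose that $g_k\ne\bar g_k$ for some $k\in[K]$. Among such attributes, choose $k$ to be required by the fewest items. Let $G$ be the set of items $i$ that do not require $k$ and have $g_i=\bar g_i$.

Every attribute $l\ne k$ is required by an item of $G$. If $g_l=\bar g_l$, its anchor serves. Otherwise, $l$ is required by at least as many non-anchors as $k$, and by (D) the two sets of non-anchors differ. Some non-anchor then requires $l$ but not $k$, and it lies in $G$ by Step 2.

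Take a non-anchor $j$ that requires $k$, and apply (S.1) with $I=G\cup\{k\}$ and $f=1$. The factors from $G$ remove all profiles with a zero outside position $k$, and the factor $R_j-c_j$ removes the profile $\mathbf 1$. What remains is the profile $\alpha$ whose only zero is in position $k$:

$$
p_\alpha\,(g_j-c_j)(g_k-\bar g_k)\prod_{i\in G}(c_i-g_i)=0. \tag{S.4}
$$

Every factor is nonzero, a contradiction. So $g=\bar g$, and Lemma 1(b) gives $p=\bar p$. ∎

### S.2 Proof of Theorem 1 and Theorem 3

The items in the rows of $\mathbf Q'$ form a DINA model for $\mathbf A_{(n+1):K}$ with positive proportions. Proposition 1 identifies their parameters, which proves Theorem 3(a).

Fix $k\le n$, let $j$ be its partner, and let $S\subseteq\{n+1,\dots,K\}$ be the set of other attributes that $j$ requires. Regard $S$ also as a set of anchors. By part (a), $g_l=\bar g_l$ for $l\in S$. For $\beta\in\mathcal B_k$, the function $f_\beta$ is therefore $\prod_{l\in S}(R_l-\bar g_l)$ times a function of the anchors outside $S\cup\{k\}$.

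Let $(a,b)$ be either $(j,k)$ or $(k,j)$. Then $S\cup\{b\}$ covers $a$. On the event $\mathbf A_{-k}=\beta$, the requirements of either item are met exactly when $A_k=1$. Lemma 1(b) and (c) give, for all $\beta\in\mathcal B_k$,

$$
\begin{aligned}
0&=\mathbb E[(R_a-\bar c_a)(R_b-\bar g_b)f_\beta]\\
&=(g_a-\bar c_a)(g_b-\bar g_b)\,p_{0\beta}+(c_a-\bar c_a)(c_b-\bar g_b)\,p_{1\beta}.
\end{aligned}\tag{S.5}
$$

This is a linear relation between the rows of $\mathbf P_k$. Outside $\mathcal N_k$ both coefficients vanish, so $g_b=\bar g_b$ and $c_a=\bar c_a$ by Lemma 1(a). The two choices of $(a,b)$ identify all four parameters. Outside $\mathcal N_R$ this holds for every $k\le n$, and Lemma 1(b) gives $p=\bar p$. This proves Theorem 3(b).

Under the hypothesis of Theorem 1, no partner requires all $K$ attributes, so each $\mathbf P_k$ has at least two columns. Any $2\times2$ minor of $\mathbf P_k$ is a nonzero homogeneous polynomial in $p$, and its zero set in the simplex has measure zero. Hence $\mathcal N_R$ has measure zero, which proves Theorem 1. ∎

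### S.3 Proof of Theorem 2 and Theorem 4

Apply Proposition 1 to $\mathbf Q$, which satisfies (C) and (R), and to the items in the rows of $\mathbf Q'$. Together these identify all item parameters except $g_1$ and $g_2$.

Given $\beta\in\mathcal B$, choose an item $j$ with $q_j=(1,1,v)$ and $\beta\succeq v$. Then

$$
\mathbb E[(R_j-g_j)f_\beta]=(c_j-g_j)\,p_{11\beta}.
$$

All item parameters in this formula are identified, so $p_{11\beta}=\bar p_{11\beta}$. This proves Theorem 4(a).

Let $S=\{l\ge3:q_{j,l}=1\}$. As before, $f_\beta$ is $\prod_{l\in S}(R_l-\bar g_l)$ times a function of the anchors outside $S\cup\{1,2\}$. The set $S\cup\{1,2\}$ covers $j$, so Lemma 1(c) gives $\mathbb E[(R_j-c_j)(R_1-\bar g_1)(R_2-\bar g_2)f_\beta]=0$. The profile $(1,1,\beta)$ contributes nothing to this expectation. Dividing by $g_j-c_j$, we obtain

$$
(g_1-\bar g_1)(g_2-\bar g_2)\,p_{00\beta}+(c_1-\bar g_1)(g_2-\bar g_2)\,p_{10\beta}+(g_1-\bar g_1)(c_2-\bar g_2)\,p_{01\beta}=0. \tag{S.6}
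$$

This is a linear relation among the rows of $\mathbf P_D$. Outside $\mathcal N_D$ its coefficients vanish. By Lemma 1(a), the last two give $g_2=\bar g_2$ and $g_1=\bar g_1$. Lemma 1(b) then gives $p=\bar p$, which proves Theorem 4(b).

If $|\mathcal B|\ge3$, then $\mathcal N_D$ lies in the zero set of a $3\times3$ minor of $\mathbf P_D$ and has measure zero. This proves Theorem 2. ∎

### S.4 Proof of Proposition 2 and Proposition 3

These two converse statements are not used above. Both rest on a rescaling of a kind familiar from non-identifiability arguments (Spoto et al., 2012; Xu and Zhang, 2016). For an attribute $k$ and a number $x<1$, write $p_{z\beta}=\mathbb P(A_k=z,\ \mathbf A_{-k}=\beta)$ and set

$$
\bar p_{0\beta}=(1-x)p_{0\beta},\qquad \bar p_{1\beta}=p_{1\beta}+xp_{0\beta},\qquad c_k-\bar g_k=\frac{c_k-g_k}{1-x}. \tag{S.7}
$$

This preserves $\mathbb P(\mathbf A_{-k}=\beta)$ and $\mathbb E[(c_k-R_k)\mathbb 1(\mathbf A_{-k}=\beta)]=(c_k-g_k)p_{0\beta}$. It therefore preserves the joint distribution of $(R_k,\mathbf A_{-k})$.

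**Proof of Proposition 2.** Apply (S.7) to attribute 1 with a number $x\ne0$, and then to attribute 2 with a number $y\ne0$. Each step preserves the distribution of $(R_1,R_2,\mathbf A_{3:K})$, and

$$
\bar p_{11\beta}=p_{11\beta}+xy\,\big(p_{00\beta}+p_{10\beta}/x+p_{01\beta}/y\big).
$$

Suppose that

$$
p_{00\beta}+p_{10\beta}/x+p_{01\beta}/y=0 \tag{S.8}
$$

for all $\beta\in\mathcal B$, and let $Y=A_1A_2\,\mathbb 1(\mathbf A_{3:K}\in\mathcal B)$. The joint probabilities of $(R_1,R_2,\mathbf A_{3:K})$ on $\{Y=1\}$ are unchanged, because they involve only $c_1$, $c_2$ and the $p_{11\beta}$ with $\beta\in\mathcal B$. By subtraction, those on $\{Y=0\}$ are unchanged too. All other items depend on $\mathbf A$ only through $(Y,\mathbf A_{3:K})$, so the distribution of $\mathbf R$ is preserved.

Since $|\mathcal B|\le2$ and $K\ge3$, there are distinct patterns $\beta',\beta''$ with $\mathcal B\subseteq\{\beta',\beta''\}$. Choose an interior point of $\mathcal T$ with $c_1=c_2=0.9$, $g_1=0.3$ and $g_2=0.1$. Take $(p_{00\beta},p_{10\beta},p_{01\beta},p_{11\beta})$ proportional to $(2,1,2,4)$ for $\beta=\beta'$, and to $(1,2,3,5)$ for every other $\beta$.

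Equation (S.8) at $\beta'$ and $\beta''$ is then a nonsingular linear system in $(1/x,1/y)$, with solution $(4,-3)$. The resulting transformation exchanges $g_1$ with $g_2$ and $p_{10\beta}$ with $p_{01\beta}$. It thus produces a different interior point of $\mathcal T$. The solution and the transformed point depend continuously on the starting point. Every nearby starting point therefore also shares its response distribution with a different point of $\mathcal T$. ∎

**Proof of Proposition 3.** On $\mathcal N_k$ there is a constant $\rho$ with $p_{0\beta}=\rho\,p_{1\beta}$ for all $\beta\in\mathcal B_k$. Let $j$ be the partner of $k$. Apply (S.7), and also set $\bar c_j-g_j=(c_j-g_j)/(1+x\rho)$. For small $x\ne0$, this gives a different point of $\mathcal T$.

For every $\beta$, the change preserves the two quantities noted after (S.7), as well as

$$
\begin{aligned}
\mathbb E[(R_j-g_j)\mathbb 1(\mathbf A_{-k}=\beta)]&=(c_j-g_j)\,p_{1\beta}\,\mathbb 1(\beta\in\mathcal B_k),\\
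\mathbb E[(c_k-R_k)(R_j-g_j)\mathbb 1(\mathbf A_{-k}=\beta)]&=0.
\end{aligned}
$$

These four quantities determine the distribution of $(R_k,R_j,\mathbf A_{-k})$. No other item requires attribute $k$, so the distribution of $\mathbf R$ is preserved. ∎
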